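\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{{\mathbb R}}

\title{\LARGE\bf A short proof that the invariant EKF-SLAM\\ keeps the global frame unobservable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits two theorems of Barrau and Bonnabel on the Invariant EKF for planar SLAM with odometry and point landmarks. The main one states that infinitesimal rotations and translations of the global frame are unobservable in the filter's linearized model, whatever the estimates. We derive it from the model equations by a single use of the product rule, for any number of landmarks and any differentiable measurement of their positions in the robot's frame. The second states that, while the covariance is invertible, the information along those directions does not increase. We obtain it from an exact formula for the information lost, without the matrix inversion lemma. Both proofs carry over to 3D.
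\end{abstract}

\section{Introduction}

In simultaneous localization and mapping (SLAM) from relative measurements, the data say nothing about the origin and orientation of the global frame. The extended Kalman filter (EKF) nevertheless gains information about that orientation and becomes overconfident \cite{julier,huang}.

Barrau and Bonnabel \cite{BB} showed that the Invariant EKF (IEKF), which linearizes a different estimation error, is free of this defect. Their main result \cite[Theorem 1]{BB} is that infinitesimal motions of the global frame are unobservable for the linearized model, at any linearization points. Their second result \cite[Theorem 2]{BB} is that the inverse covariance, when it exists, does not increase along these directions. Below, ``consistency'' refers to these two properties only.

The present paper gives simpler proofs of both. The idea is that odometry and landmark observations have the same form. The robot's next position and each landmark are points $z=x+R(\theta)b$, described by their coordinates $b$ in the robot's frame. Differentiating this one relation yields both the propagation and the observation Jacobian.

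\subsection{Links and differences with previous literature}

The last step of the proof in \cite{BB} is a one-line matrix product, which we keep. The work lies before it: a Taylor expansion of the error propagation, based on two remainder estimates for rotations; a separate expansion of the innovation; and two propositions expressing a change of frame in terms of the error. The appendix of \cite{BB} offers another derivation through the Lie group $SE_{K+1}(2)$. We replace this preparation, and use none of it as a black box.

The closest alternative is the general theorem of Brossard, Barrau and Bonnabel \cite{brossard}. One shows that the system is invariant under a group action, differentiates the invariance of the dynamics and of the output, and checks that the error is compatible with the action. That argument covers more systems than ours. It does not produce the Jacobians, which must still be derived to identify them with the explicit matrices in the theorem of \cite{BB}. General criteria based on changes of error coordinates are given in \cite{song,tian}, and the invariance of the 3D filter under stochastic changes of frame is proved in \cite{zhang}.

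For the information inequality, \cite{BB} and \cite[Proposition 2]{brossard} both use the information form of the update, which rests on the matrix inversion lemma, and the fact that inversion reverses the order of positive definite matrices. We work directly from the covariance recursion and invoke neither result.

The ingredients below have precedents. Our key identity is the classical rule for differentiating in a rotating frame \cite[Chapter 4]{goldstein}. An instance of it is used to initialize new landmarks, see \cite[Algorithm 2]{zhang} and \cite[eq.~(16)]{xu}. That the invariant error is unaffected by noise-free motion, and enters the output through differences, goes back to Bonnabel \cite{bonnabel}. Our contribution is to reduce the whole proof of the main theorem to that identity, and to shorten the passage to information.

\subsection{Paper's organization}

Section \ref{sec:model} gives the definitions. Section \ref{sec:main} proves the main theorem and Section \ref{sec:info} the information inequality. The appendix treats the 3D case.

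\section{The IEKF-SLAM algorithm}\label{sec:model}

\subsection{The considered SLAM problem}

The state $X=(\theta,x,p^1,\dots,p^K)\in\RR^{3+2K}$ consists of the robot's heading, its position and $K$ landmarks. Let $R(\theta)$ be the planar rotation of angle $\theta$ and let $J=R(\pi/2)$, so that $\frac{d}{d\theta}R(\theta)=JR(\theta)$. Given the odometry $\omega_n\in\RR$, $v_n\in\RR^2$, the noise-free dynamics and output are
\begin{equation}\label{eq:model}
\begin{aligned}
f_n(X)&=\bigl(\theta+\omega_n,\ x+R(\theta)v_n,\ p^1,\dots,p^K\bigr),\\
h(X)&=\bigl(\tilde h(b^1),\dots,\tilde h(b^K)\bigr),\qquad b^j=R(\theta)^T(p^j-x).
\end{aligned}
\end{equation}
The function $\tilde h$ is arbitrary (range and bearing, bearing only, etc.), provided it is differentiable where the filter linearizes it. If some landmarks are not seen at time $n$, their blocks are deleted from $h$; this affects none of the proofs.

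\subsection{The filter}

The IEKF of \cite{BB} measures the error between a state $X$ and an estimate $\hat X$ by
\begin{equation}\label{eq:error}
\xi(X,\hat X)=\Bigl(\theta-\hat\theta,\ \bigl(z-\hat z-(\theta-\hat\theta)J\hat z\bigr)_{z=x,p^1,\dots,p^K}\Bigr),
\end{equation}
an invertible linear function of $X-\hat X$. Its Jacobians $F_n$ and $H_n$ are defined by
\begin{equation}\label{eq:jac}
\begin{aligned}
\xi\bigl(f_n(X),f_n(\hat X)\bigr)&=F_n\,\xi(X,\hat X)+o(\|X-\hat X\|)&&\text{at }\hat X=\hat X_{n-1|n-1},\\
h(X)-h(\hat X)&=H_n\,\xi(X,\hat X)+o(\|X-\hat X\|)&&\text{at }\hat X=\hat X_{n|n-1},
\end{aligned}
\end{equation}
with $H_0$ taken at the initial estimate. The covariance follows the usual recursion
\begin{equation}\label{eq:cov}
P_{n|n-1}=F_nP_{n-1|n-1}F_n^T+W_n,\qquad P_{n|n}=(I-K_nH_n)P_{n|n-1}.
\end{equation}
Here $W_n$ is the process noise term, written $G_nQ_nG_n^T$ in \cite{BB}. The gain is $K_n=P_{n|n-1}H_n^TS_n^{-1}$, where $S_n=H_nP_{n|n-1}H_n^T+N_n$ is assumed invertible and $N_n$ is the measurement noise covariance. As in any Kalman filter, $W_n$, $N_n$ and the matrices $P$ are symmetric positive semi-definite.

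Our results hold for every such $W_n$ and every sequence of estimates. We therefore need neither the formula for $G_n$ nor the rule that updates the estimate.

\subsection{Considered unobservable shifts}

\begin{dfn}[\cite{BB}]
A vector $\delta$ is an unobservable shift of the linearized model if $H_nF_n\cdots F_1\delta=0$ for all $n\geq0$.
\end{dfn}

Rotating the global frame at rate $\alpha\in\RR$ and translating it at rate $u\in\RR^2$ moves a state $\hat X$ along the curve
\begin{equation}\label{eq:rigid}
\theta(t)=\hat\theta+t\alpha,\qquad z(t)=R(t\alpha)\hat z+tu\quad(z=x,p^1,\dots,p^K).
\end{equation}
The shift produced by this motion is the derivative of $\xi(X(t),\hat X)$ at $t=0$.

\section{Unobservability of the global frame}\label{sec:main}

\subsection{Main result}

Let $X(t)$ be any smooth curve with $X(0)=\hat X$. A prime denotes the derivative at $t=0$, and undifferentiated quantities next to it are taken at $t=0$. For a moving point $z(t)$ of the plane, put
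\[
Dz=z'-\theta'Jz.
\]
By \eqref{eq:error}, the derivative of $\xi(X(t),\hat X)$ is
\begin{equation}\label{eq:xiprime}
\xi'=(\theta',Dx,Dp^1,\dots,Dp^K),
\end{equation}
and every vector of $\RR^{3+2K}$ arises in this way. By \eqref{eq:jac}, $F_n\xi'$ is the vector \eqref{eq:xiprime} of the curve $f_n(X(t))$, and $H_n\xi'=h(X)'$.

\begin{prop}\label{prop:key}
If $z(t)=x(t)+R(\theta(t))\,b(t)$ with $b$ differentiable, then
\begin{equation}\label{eq:key}
Dz=Dx+R(\hat\theta)\,b'.
\end{equation}
\end{prop}

\begin{proof}
The product rule gives $z'=x'+\theta'J(z-x)+R(\hat\theta)b'$.
\end{proof}

\begin{thm}\label{thm:main}
Consider the model \eqref{eq:model}, linearized by \eqref{eq:jac} along any sequence of estimates at which $h$ is differentiable. At every estimate, the motion \eqref{eq:rigid} of the global frame produces the same shift
\[
\delta=(\alpha,u,\dots,u).
\]
Moreover $F_n=I$ and $H_n\delta=0$ for all $n$, so $\delta$ is an unobservable shift.
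\end{thm}

\begin{proof}
Along \eqref{eq:rigid} we have $\theta'=\alpha$ and $z'=\alpha Jz+u$, that is, $Dz=u$. So $\xi'=\delta$.

Now take any curve. Propagation keeps $\theta'$, hence the operator $D$, and keeps the landmarks. It replaces $x$ by $z=x+R(\theta)v_n$, and \eqref{eq:key} with the constant $b=v_n$ gives $Dz=Dx$. Thus \eqref{eq:xiprime} is unchanged, and $F_n=I$.

Since $p^j=x+R(\theta)b^j$, the same identity shows that the $j$-th block of $H_n\xi'$ is
\begin{equation}\label{eq:H}
\nabla\tilde h(b^j)\,(b^j)'=\nabla\tilde h(b^j)\,R(\hat\theta)^T\,(Dp^j-Dx).
\end{equation}
For $\xi'=\delta$ the last factor is $u-u=0$.
\end{proof}

The matrix $F_n=I$ and the matrix $H_n$ read off from \eqref{eq:H} are exactly those of the algorithm in \cite{BB}. For $K=1$, the vectors $\delta$ are the linear combinations of the three vectors $\delta X_0^R,\delta X_0^1,\delta X_0^2$ considered there. The true state plays no role. We have thus proved \cite[Theorem 1]{BB} in full.

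\subsection{Interpretation and discussion}

The vector $Dz$ is the velocity of $z$ relative to a frame that turns about the origin with the robot's heading. Identity \eqref{eq:key} says that a point has the same relative velocity as the robot exactly when its coordinates in the robot's frame are stationary. This always holds for the robot's next position, and it holds for the landmarks when the whole scene moves rigidly.

The standard EKF records $z'$ in place of $Dz$. The motion \eqref{eq:rigid} then has components $\alpha J\hat z+u$, which for $\alpha\neq0$ change whenever an update moves $\hat z$. This is the source of the false observability analyzed in \cite{huang}.

\begin{rem}
Suppose each landmark is observed at least once with $\nabla\tilde h$ injective. Then $F_n=I$ and \eqref{eq:H} force any unobservable shift to satisfy $Dp^j=Dx$ for all $j$. In that case the unobservable subspace is exactly the three-dimensional space of the vectors $\delta$.
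\end{rem}

\section{IEKF consistency and information}\label{sec:info}

\subsection{The information lost in one step}

Write $\Lambda_n=P_{n|n}^{-1}$ for the information matrix. The following statement is \cite[Theorem 2]{BB}, with the amount of the decrease made explicit.

\begin{thm}\label{thm:info}
In the setting of Theorem \ref{thm:main}, assume that $P_{n-1|n-1}$ and $P_{n|n}$ are invertible, and let $a=\Lambda_n\delta$. Then
\[
\delta^T\Lambda_{n-1}\delta-\delta^T\Lambda_n\delta
=a^TW_na+(W_na)^T\Lambda_{n-1}(W_na)\ \geq\ 0.
\]
\end{thm}

\begin{proof}
The matrix $P_{n|n-1}=P_{n-1|n-1}+W_n$ is positive definite. Since $H_n\delta=0$, \eqref{eq:cov} gives $P_{n|n}P_{n|n-1}^{-1}\delta=(I-K_nH_n)\delta=\delta$. Hence $a=P_{n|n-1}^{-1}\delta$, that is, $\delta=(P_{n-1|n-1}+W_n)a$, or
\begin{equation}\label{eq:a}
\Lambda_{n-1}\delta=a+\Lambda_{n-1}W_na.
\end{equation}
Take the scalar product with $\delta$, then use \eqref{eq:a} once more:
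\[
\delta^T\Lambda_{n-1}\delta-\delta^Ta=(\Lambda_{n-1}\delta)^TW_na=(a+\Lambda_{n-1}W_na)^TW_na.\qedhere
\]
\end{proof}

\subsection{Singular cases}

It is noted in \cite{BB} that invertibility can be dispensed with. For completeness we cover both ways in which it can fail. Neither is needed above.

\begin{rem}[Singular information]
For a prior with infinite variance in some directions, and with $N_n$ invertible, the filter is run on positive semi-definite matrices in the information form
\[
\Lambda_n=(I+\Lambda_{n-1}W_n)^{-1}\Lambda_{n-1}+H_n^TN_n^{-1}H_n.
\]
The first inverse exists because $\Lambda_{n-1}W_n$ has non-negative eigenvalues. Applying this equation to $\delta$ gives \eqref{eq:a} directly, so the identity of Theorem \ref{thm:info} still holds.
\end{rem}

\begin{rem}[Singular covariance]
For $P\succeq0$, the standard extension of $\delta^TP^{-1}\delta$ is $\sup_c\,(2c^T\delta-c^TPc)\in[0,\infty]$. Let $L=I-K_nH_n$. The formula for the gain gives $LP_{n|n-1}H_n^T=K_nN_n$, whence Joseph's form
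\[
P_{n|n}=LP_{n|n-1}L^T+K_nN_nK_n^T\succeq LP_{n-1|n-1}L^T.
\]
As $L\delta=\delta$, for every $c$ the vector $d=L^Tc$ satisfies
\[
2c^T\delta-c^TP_{n|n}c\ \leq\ 2d^T\delta-d^TP_{n-1|n-1}d.
\]
Taking suprema, the extended information does not increase either.
\end{rem}

\section{Conclusion}

To first order, the error of the IEKF is a derivative taken in a rotating frame. Read in this way, one product rule yields both Jacobians and the unobservability of the global frame. Applying the covariance recursion to a single vector then gives the information inequality. Like the original theorems, these statements concern the linearized model and the covariance that the filter computes. They do not bound its true estimation error.

\appendix
\section{The 3D case}

The 3D filter is described in \cite{BB} and analyzed in \cite{zhang,brossard}. The state is $(R,x,p^1,\dots,p^K)$ with $R\in SO(3)$ and points in $\RR^3$. Propagation sends $(R,x)$ to $(R\Omega_n,x+Rv_n)$, where $\Omega_n\in SO(3)$, and the output is built from $b^j=R^T(p^j-x)$. Near $\hat X$, the error has components $\phi$ and $z-\hat z-\phi\times\hat z$, where $R\hat R^T=\exp(\phi_\times)$ and $\phi_\times$ is the matrix of the cross product by $\phi$.

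Along a curve through $\hat X$ we have $R'=(\phi')_\times\hat R$. Put $Dz=z'-\phi'\times z$. For $z=x+Rb$ the product rule reads $z'=x'+\phi'\times(z-x)+\hat Rb'$, which is \eqref{eq:key}. Propagation keeps $R\hat R^T$, hence $\phi'$ and $D$. The motion $R(t)=\exp(t\alpha_\times)\hat R$, $z(t)=\exp(t\alpha_\times)\hat z+tu$ has $\phi'=\alpha$ and $Dz=u$. The proof of Theorem \ref{thm:main} therefore applies to $\delta=(\alpha,u,\dots,u)$ for all $\alpha,u\in\RR^3$. So does Section \ref{sec:info}, which uses the model only through $F_n=I$ and $H_n\delta=0$.

\begin{thebibliography}{10}

\bibitem{BB}
A. Barrau and S. Bonnabel.
An EKF-SLAM algorithm with consistency properties.
arXiv:1510.06263, 2015.

\bibitem{bonnabel}
S. Bonnabel.
Symmetries in observer design: review of some recent results and applications to EKF-based SLAM.
arXiv:1105.2254, 2011.

\bibitem{brossard}
M. Brossard, A. Barrau and S. Bonnabel.
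Exploiting symmetries to design EKFs with consistency properties for navigation and SLAM.
\emph{IEEE Sensors Journal}, 19(4):1572--1579, 2019. arXiv:1903.05384.

\bibitem{goldstein}
H. Goldstein.
\emph{Classical Mechanics}. Addison-Wesley, 2nd edition, 1980.

\bibitem{huang}
G. P. Huang, A. I. Mourikis and S. I. Roumeliotis.
Observability-based rules for designing consistent EKF SLAM estimators.
\emph{International Journal of Robotics Research}, 29(5):502--528, 2010.

\bibitem{julier}
S. J. Julier and J. K. Uhlmann.
A counter example to the theory of simultaneous localization and map building.
In \emph{IEEE International Conference on Robotics and Automation}, 2001.

\bibitem{song}
Y. Song, L. Zhao and S. Huang.
Affine EKF: exploring and utilizing sufficient and necessary conditions for observability maintenance to improve EKF consistency.
arXiv:2412.10809, 2024.

\bibitem{tian}
C. Tian, F. He and N. Hao.
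Equivariant filter transformations for consistent and efficient visual--inertial navigation.
arXiv:2603.24130, 2026.

\bibitem{xu}
M. Xu, X. Yu, H. Sier, S. Huang and T. Westerlund.
Consistent distributed invariant EKF SLAM with point and object features.
arXiv:2610.31221, 2026.

\bibitem{zhang}
T. Zhang, K. Wu, J. Song, S. Huang and G. Dissanayake.
Convergence and consistency analysis for a 3-D invariant-EKF SLAM.
\emph{IEEE Robotics and Automation Letters}, 2(2):733--740, 2017. arXiv:1702.06680.

\end{thebibliography}

\end{document}
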